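\documentclass[a4paper]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Co}{C^\infty_{\mathrm{odd}}}
\newcommand{\Ce}{C^\infty_{\mathrm{even}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}

\title[Prescribing one-cut risk]{Prescribing One-Cut Risk near Smooth Symmetric
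Convex Bodies:\\ Optimal Directions, Floating Equilibria, and Maximal Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom

\begin{abstract}
Let $X$ be uniform on a convex body in $\R^d$, $d\geq2$. Each projection of
$X$ has a best two-regime representation under quadratic loss, with a cut point
and a gain. We prove that, in a $C^\infty$ neighborhood of any origin-symmetric
body with smooth positively curved boundary, the gain and the cut (corrected by
a multiple of the mean) can be prescribed independently as functions of the
direction, and that they determine the body in this neighborhood. In
particular, near the ball there is an infinite-dimensional family of bodies for
which every direction gives a globally optimal two-means partition. The theorem
also holds for the median with the mean absolute deviation, and for the mode
with the maximal section. It therefore describes all solutions
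$C^\infty$-close to the ball of Ulam's floating body problem at density $1/2$
and of Klee's problem on constant maximal sections.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

The best approximation of a random vector by two values is known as two-means
clustering, as two-point quantization, and as the problem of two principal
points. Nistor and Popescu \cite{np-continuous,np} interpret it as a description
of a loss by two regimes. An optimal partition may be taken to be a halfspace,
so one has to find a direction and a threshold. For log-concave laws the
threshold is unique once the direction is known \cite{trushkin,np-continuous}.
The direction is less well understood. For elliptical laws it is a leading
principal axis \cite{flury}, while \cite[Example 8.2]{np} exhibits a law with
exactly two optimal directions. We ask how the optimal risk can depend on the
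direction. In the extreme case: if every direction is optimal for the uniform
law on a convex body, must the body be a ball?

Let $K\subset\R^d$, $d\geq2$, be a convex body, let $X$ be uniform on $K$, and
put $Z_u=\ip Xu$ and $\mu_K(u)=\E Z_u$ for $u$ in the unit sphere $S$. The
\emph{gain} in the direction $u$ is
\begin{equation}\label{eq:gain}
 B_K(u)=\Var Z_u-\min_{a,b,t}
 \E\bigl(Z_u-a\1_{\{Z_u\leq t\}}-b\1_{\{Z_u>t\}}\bigr)^2,
\end{equation}
and the minimizing threshold is the \emph{cut} $t_K(u)$. The cut is an odd
function on $S$ and the gain is an even one.

Our main result, Theorem~\ref{thm:main}, says that these two functions are
essentially free coordinates for the body. Let $K_0$ be origin-symmetric, with
smooth boundary of positive curvature. For an explicit even function $\sigma$
depending only on $K_0$, the map
\[
 K\longmapsto(t_K-\sigma\mu_K,\;B_K)
\]
is a diffeomorphism from a $C^\infty$ neighborhood of $K_0$ onto an open set of
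pairs consisting of a smooth odd and a smooth even function. Thus $K_0$ can be
deformed, with any smooth odd initial velocity, without changing its gain in any
direction. When $K_0$ is a ball, this answers the question above in the negative
in every dimension $d\geq2$.

The theorem also covers two other ways of cutting a projection. The first uses
the median and the mean absolute deviation from it. This deviation is
independent of $u$ exactly when $K$, given density $1/2$, floats in equilibrium
in every position. Problem~19 of the Scottish Book, due to Ulam, asks whether a
solid floating in every position must be a ball. At density $1/2$ this is true
for centrally symmetric bodies \cite{schneider,falconer,fswz}. Auerbach
\cite{auerbach} found planar counterexamples, and Ryabogin \cite{ryabogin}
constructed counterexamples for all $d\geq3$, which are bodies of revolution.
Earlier, Wegner \cite{wegner} had obtained formal expansions around the ball
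which suggest that the envelope of the water planes can be chosen freely. We
prove this prediction for smooth data near those of the ball, together with
local uniqueness. Some of the resulting bodies have no symmetry at all.

The second way uses the mode and the largest section orthogonal to $u$. Klee
\cite{klee} asked whether the maximal sections determine a convex body, and
whether only balls have constant maximal sections. The first question was
answered negatively in \cite{gryz}. The second was answered negatively by
Nazarov, Ryabogin and Zvavitch \cite{nrz}, again with bodies of revolution. We
show that \emph{no} body $K_0$ as above is determined by its maximal sections,
and we parametrize all nearby bodies that share them. To our knowledge, no full
local description was available for either problem when $d\geq3$.

The proof uses the Nash--Moser theorem, because the linearized problem is a
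Radon transform over hypersurfaces which move with the body. This strategy comes
from Guillemin's construction of Zoll surfaces \cite{guillemin}. From Ambrozio,
Marques and Neves \cite{amn} we take the idea of obtaining a tame right inverse
from the product of the transform with its adjoint. Here an odd and an even
equation have to be solved together, and uniqueness requires a two-sided
inverse. The transforms themselves need not depend continuously on the body in
operator norm. We show that the continuity of their products is enough to force
the kernel to vanish.

The paper is arranged as follows. Section~\ref{sec:profile} relates the
directional profile to optimal partitions and to floating, and
Section~\ref{sec:variation} computes its variation with the body.
Sections~\ref{sec:radon} and~\ref{sec:inversion} contain the linear theory. The
main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:examples}
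gives two examples and a rigidity statement, and Section~\ref{sec:conclusion}
records what is left open.

\part{Directional profiles and their variation}

\section{The directional profile of a convex body}\label{sec:profile}

All the quantities that we need can be read from one function. Write $|K|$ for
the volume of $K$ and $A(u,s)$ for the $(d-1)$-volume of
$K\cap\{\ip xu=s\}$, and set
\[
 L(u,s):=\E|Z_u-s|.
\]
A prime denotes differentiation in $s$. Inside the support of $Z_u$ we have
$L'=2\Pp(Z_u\leq s)-1$ and $L''=2A/|K|$. The density $A/|K|$ is log-concave in
$s$, and hence so are the distribution and survival functions of $Z_u$.

\begin{proposition}[Equation of the cut]\label{prop:cut}
The cut $t_K(u)$ is the only solution, in the interior of the support of $Z_u$,
of $LL'=s-\mu_K$. At $s=t_K(u)$ we have $B_K=L^2-(s-\mu_K)^2$. If $K=-K$, then
$t_K=0$ and
\begin{equation}\label{eq:nondegenerate}
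 0<L(u,0)L''(u,0)<1 .
\end{equation}
\end{proposition}

\begin{proof}
The mean residuals on the two sides of $s$ are
\[
 r(s)=\E[Z_u-s\mid Z_u>s]=\frac{L+\mu_K-s}{1-L'},\qquad
 \ell(s)=\E[s-Z_u\mid Z_u<s]=\frac{L-\mu_K+s}{1+L'} .
\]
The gain of a threshold is continuous and vanishes at the ends of the support,
so an optimal threshold exists. It is the midpoint of the two conditional means.
Thus it solves $r=\ell$, which is the stated equation. By log-concavity, $r$ is
nonincreasing and $\ell$ is nondecreasing \cite[Theorem 5.1]{np}. If there were
two solutions, $r$ and $\ell$ would be equal and constant between them. Since
$r'=rL''/(1-L')-1$ and $\ell'=1-\ell L''/(1+L')$, this would give $L'=0$ on an
interval, which is impossible. At the solution $r=\ell=L$, and the gain is
\[
 \tfrac14(1-L'^2)(r+\ell)^2=L^2-(s-\mu_K)^2 .
\]
If $K=-K$, then $s=0$ is a solution. Log-concavity gives
$2\Pp(Z_u>s)\leq e^{-sL''(u,0)}$, strictly for large $s$. Integration over
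$s>0$ proves \eqref{eq:nondegenerate}.
\end{proof}

Let $q_K(u)$ be the median of $Z_u$, and put
\[
 h_K(u):=L(u,q_K(u))=\min_sL(u,s),\qquad M_K(u):=\max_sA(u,s).
\]
When the last maximum is attained at only one point, we call it the mode
$s_K(u)$. The body \emph{floats in equilibrium in the direction $u$ at density
$1/2$} if the line joining the centroids of the two halves cut out by
$\{\ip xu=q_K(u)\}$ is parallel to $u$. A Borel partition $C\mid C^c$ is
\emph{globally optimal} if it minimizes
$\min_{a,b\in\R^d}\E|X-a\1_{\{X\in C\}}-b\1_{\{X\notin C\}}|^2$.

\begin{proposition}[Optimal and equilibrium directions]\label{prop:directions}
Let $K$ be a convex body.
\begin{enumerate}
\item Up to null sets, the globally optimal partitions are given by the
halfspaces $\{\ip xu>t_K(u)\}$ for which $u$ maximizes $B_K$. Hence every
direction is the normal of such a halfspace if and only if $B_K$ is constant.
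\item At density $1/2$, the body floats in equilibrium in every direction if
and only if $h_K$ is constant.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p=\Pp(X\in C)\in(0,1)$ and $y_C=\E[(X-\E X)\1_{\{X\in C\}}]$. The partition
lowers the quadratic risk of $X$ by $|y_C|^2/(p(1-p))$, and that of $Z_u$ by
$\ip{y_C}u^2/(p(1-p))$. Assigning each value of $Z_u$ to the nearer level shows
that the maximum of the second quantity over $C$ is $B_K(u)$, and that it is
attained only by the partition at $t_K(u)$. The first quantity is the maximum of
the second over $u$. Exchanging the two maxima proves (1).

For (2), observe that
$h_K(u)=\max\{\ip{\E[Xf(X)]}u:|f|\leq1,\ \E f(X)=0\}$, and that the only
maximizer is $f(x)=\sgn(\ip xu-q_K(u))$. Thus $h_K$ is a differentiable support
function, and its gradient at $u$ is half the difference of the two centroids.
This gradient is parallel to $u$ everywhere exactly when $h_K$ is constant on
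$S$.
\end{proof}

Part (2) is classical, and part (1) is the counterpart for convex bodies of
\cite[Proposition 7.1]{np}.

\section{Varying the body}\label{sec:variation}

This section shows that the cuts depend smoothly on the body and computes their
derivatives. We use the terminology of Hamilton \cite{hamilton}. A map defined
on an open set in a space of smooth functions on a compact manifold, with values
in another such space, is \emph{tame} if it is continuous and locally satisfies
\[
 \|\Phi(f)\|_{C^k}\leq C_k(1+\|f\|_{C^{k+\nu}})\qquad\text{for all }k,
\]
with $\nu$ and the neighborhood independent of $k$. It is \emph{smooth tame} if
it is smooth and it and all its derivatives are tame. Nonlinear differential
operators are smooth tame, and both classes are closed under composition
\cite[II.2]{hamilton}. Sobolev norms may replace the $C^k$ norms. We will use the
following form of the Nash--Moser theorem
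\cite[Theorems II.3.1.1 and III.1.1.1]{hamilton}.

\begin{theorem}[Nash--Moser]\label{thm:nm}
Let $\Phi$ be a smooth tame map from an open set $\mathcal U\subset C^\infty(S)$
to $C^\infty(S)$. Suppose that $D\Phi(\rho)$ is bijective for every
$\rho\in\mathcal U$ and that $(\rho,y)\mapsto D\Phi(\rho)^{-1}y$ is tame. Then
$\Phi$ is locally invertible, and its local inverses are smooth tame.
\end{theorem}

From now on, neighborhoods refer to the $C^\infty$ topology. If $0$ is a regular
value of a map $\Psi$ into $\R^j$, then $\delta(\Psi)\,d\theta$ denotes surface
measure on $\{\Psi=0\}$ divided by $\sqrt{\det G}$, where $G$ is the Gram matrix
of the gradients $\nabla_\theta\Psi_i$.

\begin{lemma}[Moving level sets]\label{lem:level}
Let $N$ and $M$ be compact Riemannian manifolds, at most one with boundary, and
let $\Psi_0\in C^\infty(N\times M,\R^j)$. Suppose that, for each $y\in N$, zero
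is a regular value of $\Psi_0(y,\cdot)$ and is not attained on $\partial M$. Then
\[
 I(\Psi,a)(y):=\int_M\delta(\Psi(y,\theta))\,a(y,\theta)\,d\theta
\]
is a smooth tame map into $C^\infty(N)$, for $\Psi$ near $\Psi_0$ and
$a\in C^\infty(N\times M)$. If $j=1$, the same holds with $\sgn$ in place of
$\delta$.
\end{lemma}

\begin{proof}
Fix a cutoff $\zeta$ equal to one near $\{\Psi_0=0\}$ and supported where the
Gram matrix of $\Psi_0$ is invertible. For $\Psi$ near $\Psi_0$, the fields
$Y_i=\zeta\sum_l(G^{-1})_{il}\nabla_\theta\Psi_l$ satisfy $Y_i\Psi_l=\delta_{il}$
near $\{\Psi=0\}$. If $\partial$ is a vector field on $N$, then
$\partial\,\delta(\Psi)=\sum_i(\partial\Psi_i)Y_i\delta(\Psi)$, and integration
by parts gives
\begin{equation}\label{eq:parts}
 \partial I(\Psi,a)
 =I\Bigl(\Psi,\ \partial a-\sum_i\operatorname{div}_\theta
   \bigl(a\,(\partial\Psi_i)\,Y_i\bigr)\Bigr).
\end{equation}
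The new weight is obtained from $a$ by a first-order operator whose coefficients
are smooth functions of the $2$-jet of $\Psi$. By the implicit function theorem,
$I$ is continuous into $C^0(N)$ and $|I(\Psi,a)|\leq C\|a\|_{C^0}$. Iterating
\eqref{eq:parts} and using the interpolation inequalities for products, we get
continuity into $C^k(N)$ and
\[
 \|I(\Psi,a)\|_{C^k}\leq
 C_k\bigl(\|a\|_{C^k}+\|\Psi\|_{C^{k+2}}\|a\|_{C^0}\bigr)
\]
on a fixed $C^2$ neighborhood of $\Psi_0$. So $I$ is tame. Formula
\eqref{eq:parts} also holds when $\partial$ is a variation of $(\Psi,a)$. Each
derivative of $I$ is therefore the composition of $I$ with a nonlinear
differential operator, and is tame. The last assertion follows in the same way
from
$\partial\int\sgn(\Psi)a=\int\sgn(\Psi)\,\partial a+2I(\Psi,a\,\partial\Psi)$.
\end{proof}

Call a convex body \emph{regular} if it contains the origin in its interior and
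has a $C^\infty$ boundary of positive Gauss curvature. We identify it with its
radial function $\rho$, so that regular bodies form an open subset of
$C^\infty(S)=\Co\oplus\Ce$. Fix a regular body $K_0=-K_0$, with radial function
$\rho_0$. By \eqref{eq:nondegenerate},
\[
 \sigma(u):=\frac1{1-L(u,0)L''(u,0)}\qquad\text{(computed for $K_0$)}
\]
is an even function larger than one. We study three maps into $\Co\times\Ce$:
\begin{equation}\label{eq:maps}
 \Phi_0(K)=(q_K,h_K^2),\qquad
 \Phi_1(K)=(t_K-\sigma\mu_K,B_K),\qquad
 \Phi_2(K)=(s_K,M_K).
\end{equation}

When dealing with $\Phi_\gamma$, we write $t$ for the median, the cut or the
mode, according as $\gamma=0,1,2$. It is a zero of the function
\[
 e:=LL'-\gamma(s-\mu_K)\quad(\gamma=0,1),\qquad e:=A'\quad(\gamma=2).
\]
The hyperplane $\{\ip xu=t(u)\}$ meets $\partial K$ at the points
$\rho(\theta)\theta$ for which
\begin{equation}\label{eq:phi}
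 \phi(u,\theta):=\ip u\theta-\frac{t(u)}{\rho(\theta)}
\end{equation}
vanishes. Note that $\phi$ is odd in $u$. Define
\[
 \cH g(u):=\int_S\sgn(\phi)\,g\,d\theta,\qquad
 \cC g(u):=\int_S|\phi|\,\rho g\,d\theta .
\]
The first function is odd and the second is even.

\begin{proposition}[First variation]\label{prop:variation}
The maps \eqref{eq:maps} are well defined and smooth tame near $K_0$. For a
variation $\dot\rho$, put
\[
 g=\frac{\rho^{d-1}\dot\rho}{|K|},\qquad \bar g=\int_Sg\,d\theta,\qquad
 \dot\mu(u)=\int_S\ip\theta u\,\rho g\,d\theta-\mu_K(u)\,\bar g .
\]
Then, with $L$, $L'$ and $e'$ evaluated at $(u,t(u))$, we have for $\gamma=0,1$
\begin{equation}\label{eq:derivative}
\begin{split}
 D\Phi_\gamma(\rho)\dot\rho=\Bigl(
 &\frac{L\,\cH g-L'\,\cC g+2LL'\bar g-\gamma\dot\mu}{e'}-\gamma\sigma\dot\mu,\\
 &\ 2L(\cC g-L\bar g)+2\gamma(t-\mu_K)\dot\mu\Bigr),
\end{split}
\end{equation}
while
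\begin{equation}\label{eq:derivative-mode}
 D\Phi_2(\rho)\dot\rho=|K|\Bigl(\frac1{e'}\int_S\delta'(\phi)\frac g{\rho^2}\,d\theta,\
 \int_S\delta(\phi)\frac g\rho\,d\theta\Bigr).
\end{equation}
In all three cases $e'(u,t(u))$ is even and does not vanish.
\end{proposition}

\begin{proof}
With $z=\rho(\theta)\ip\theta u-s$, the divergence theorem gives
\[
 |K|\,L(u,s)=\frac12\int_S\sgn(z)\,z^2\,
 \ip u{\rho^{d-1}\theta-\rho^{d-2}\nabla\rho}\,d\theta .
\]
Let $J$ be a small closed interval centered at $0$. By Lemma~\ref{lem:level},
$\rho\mapsto L\in C^\infty(S\times J)$ is smooth tame near $\rho_0$. The same is
then true of $A$ and $e$.

For $K_0$ we have $e(u,0)=0$, and we claim that $e'(u,0)\neq0$. If $\gamma=0,1$,
then $e'(u,0)=LL''-\gamma$, and \eqref{eq:nondegenerate} applies. Let $\gamma=2$.
Since the curvature is positive, the midpoint of two points of $K_0$ at heights
$s$ and $-s$ is at distance at least $cs^2$ from the boundary. The
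Brunn--Minkowski inequality gives
$A(u,0)^{1/(d-1)}\geq A(u,s)^{1/(d-1)}+c's^2$, and hence $A''(u,0)<0$.

Shrink $J$ so that $e'\neq0$ on $S\times J$. For $K$ near $K_0$, the function
$e(u,\cdot)$ has exactly one zero in $J$. For $\gamma=0$ this is the median, and
for $\gamma=1$ it is the cut, by Proposition~\ref{prop:cut}. For $\gamma=2$ it
is a strict local maximum of a log-concave function, hence the unique mode. For
any $w\in C^\infty(S\times J)$,
\[
 w(u,t(u))=\int_J\delta(e)\,|e'|\,w\,ds .
\]
A second application of Lemma~\ref{lem:level} shows that $t$, $\phi$ and
$\Phi_\gamma$ are smooth tame functions of $\rho$, as are $L$, $L'$ and $e'$
evaluated at $s=t(u)$. The parities follow from $Z_{-u}=-Z_u$.

At fixed $s$, the variation of $|K|L$ is $|K|\int|z|g\,d\theta$, and that of
$|K|$ is $|K|\bar g$. At $s=t(u)$ we have $z=\rho\phi$. Differentiating in $s$
and then setting $s=t(u)$, we find
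\[
 \dot L=\cC g-L\bar g,\quad \dot L'=-\cH g-L'\bar g,\quad
 \dot A=|K|\int\delta(\phi)\frac g\rho,\quad
 \dot A'=-|K|\int\delta'(\phi)\frac g{\rho^2}.
\]
Now $\dot t=-\dot e/e'$. The even component of $\Phi_\gamma$ is the value of
$L^2-\gamma(s-\mu_K)^2$, or of $A$, at a critical point in $s$, so $\dot t$ does
not contribute to its variation. The two formulas follow.
\end{proof}

\part{Prescribing the cut and the gain}

\section{Transforms over nearly equatorial hypersurfaces}\label{sec:radon}

To apply Theorem~\ref{thm:nm} we must invert the derivatives at all bodies near
$K_0$, including those without a center. This section prepares the estimates.

Put $n=d-1$ and $m=(n-1)/2$. Let $V_1,V_2,\dots$ be the rotation fields
$x_i\partial_j-x_j\partial_i$, $i<j$. They span every tangent space of $S$, and
\[
 \sum_kV_k^2=\Delta,\qquad \sum_k(V_kf)^2=|\nabla f|^2 .
\]
The operator $\Lambda=(1-\Delta)^{1/2}$ commutes with them. The norm of the
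Sobolev space $H^s$ is $\|f\|_s=\|\Lambda^sf\|_{L^2}$, and adjoints are taken in
$L^2(S)$.

Let $\phi_0(u,\theta)=\ip u\theta$, and let $F$ and $F_1$ be the operators with
kernels $\delta(\phi_0)$ and $\delta'(\phi_0)$. Thus $F$ is the Funk transform.
By the Funk--Hecke formula \cite[Chapter 3]{groemer}, they act on spherical
harmonics of degree $k$ by the factors $|S^{n-1}|P_k(0)$ and
$-|S^{n-1}|P_k'(0)$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$.
Here $P_k'(0)=kP_{k-1}(0)$, $P_k(0)=0$ for odd $k$, and
\[
 |P_k(0)|=\frac{1\cdot3\cdots(k-1)}{n(n+2)\cdots(n+k-2)}\asymp(1+k)^{-m}
 \qquad\text{for even }k.
\]
Consequently,
\begin{equation}\label{eq:funk}
\begin{gathered}
 \Lambda^mF\ \text{ is an automorphism of $L^2_{\mathrm{even}}$ and vanishes on
 $L^2_{\mathrm{odd}}$},\\
 \Lambda^{m-1}F_1\ \text{ is an automorphism of $L^2_{\mathrm{odd}}$ and
 vanishes on $L^2_{\mathrm{even}}$}.
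\end{gathered}
\end{equation}

In this section and the next, $\phi\in C^\infty(S\times S)$ is any function near
$\phi_0$ which is \emph{odd in its first variable}. For a weight
$a\in C^\infty(S\times S)$ set
\[
 R_ag(u):=\int_S\delta(\phi)\,a(u,\theta)g(\theta)\,d\theta,\qquad
 R_a^*f(\theta)=\int_S\delta(\phi)\,a(u,\theta)f(u)\,du .
\]
By Lemma~\ref{lem:level}, both expressions are smooth tame in all their
arguments.

The products $R_aR_b^*$ belong to a simple class of operators. Suppose first
that $n\geq2$. Each $u'\neq\pm u$ has a unique representation
$u'=u\cos r+\omega\sin r$ with $\omega\in S$, $\omega\perp u$ and $0<r<\pi$. For
a smooth function $\kappa$ on the compact manifold
$N=\{(u,\omega)\in S\times S:\omega\perp u\}\times[0,\pi]$, put
\[
 T_\kappa f(u):=\int_S\frac{\kappa(u,\omega,r)}{\sin r}\,f(u')\,du' .
\]
If $n=1$, we let $\kappa=(\kappa_+,\kappa_-)\in C^\infty(S)^2$ and put
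$T_\kappa f(u):=\kappa_+(u)f(u)+\kappa_-(u)f(-u)$. In both cases, if rotations
act simultaneously on all vector arguments of $\kappa$, then
\begin{equation}\label{eq:commutator}
 [V_k,T_\kappa]=T_{V_k\kappa}.
\end{equation}

\begin{lemma}[Products of two transforms]\label{lem:product}
\leavevmode
\begin{enumerate}
\item For every $s\in\R$ there are $C$ and $\nu$ such that
$\|T_\kappa f\|_{s+2m}\leq C\|\kappa\|_{C^\nu}\|f\|_s$.
\item We have $R_aR_b^*=T_\kappa$, where $\kappa$ is a smooth tame function of
$(\phi,a,b)$. In particular, $R_aR_b^*:H^s\to H^{s+2m}$ depends continuously on
$(\phi,a,b)$ in operator norm.
\item For each $s\geq0$, the operator $R_a:H^s\to H^{s+m}$ is bounded, locally
uniformly in $(\phi,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (1) is clear for $n=1$, so let $n\geq2$. The kernel of $T_\kappa$ is
smooth away from $u'=\pm u$. Near $u'=u$, use a chart in which the two points
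are $x$ and $x+z$. Then $u$, $\omega$, $r$ and $|z|/\sin r$ are smooth functions
of $(x,|z|,z/|z|)$. The localized kernel $k(x,z)$ therefore satisfies
\[
 |\partial_x^\beta\partial_z^\alpha k(x,z)|
 \leq C_{\alpha\beta}\|\kappa\|_{C^{|\alpha|+|\beta|}}|z|^{-1-|\alpha|}.
\]
Let $p(x,\xi)$ be its Fourier transform in $z\in\R^n$. For any $l$, the dyadic
piece $|z|\asymp2^{-j}$ contributes
$O\bigl(2^{-j(n-1+|\alpha|)}(1+2^{-j}|\xi|)^{-l}\bigr)$ to
$\partial_x^\beta\partial_\xi^\alpha p$. Summing over $j$, we see that $p$ is a
symbol of class $S^{1-n}_{1,0}$, each seminorm being controlled by finitely many
derivatives of $\kappa$. The associated operator maps $H^s$ to $H^{s+n-1}$, with
norm controlled by finitely many seminorms \cite[Chapter VI]{stein}. The part
near $u'=-u$ reduces to this one after replacing $f(u')$ by $f(-u')$.

For (2), let again $n\geq2$, and set
\[
 \psi(u,\omega,r,\theta):=
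 \frac{\phi(u\cos r+\omega\sin r,\theta)-\phi(u,\theta)\cos r}{\sin r}.
\]
The numerator vanishes at $r=0$, and also at $r=\pi$ because $\phi$ is odd in
$u$. Hence $\psi$ is smooth on $N\times S$ and depends linearly on $\phi$, with
the loss of one derivative. For $\phi=\phi_0$ we get
$(\phi,\psi)=(\ip u\theta,\ip\omega\theta)$, which has zero as a regular value
in $\theta$. By Lemma~\ref{lem:level},
\[
 \kappa(u,\omega,r):=\int_S\delta\bigl(\phi(u,\theta),\psi(u,\omega,r,\theta)\bigr)
 \,a(u,\theta)\,b(u',\theta)\,d\theta
\]
is smooth tame in $(\phi,a,b)$. For fixed $u$, the functional
$f\mapsto R_aR_b^*f(u)$ is a finite measure. It does not charge $\pm u$, since
the measures $\delta(\phi(u',\theta))\,du'$ have no atoms. Away from $\pm u$, the
coarea formula gives its density as
\[
 \int_S\delta\bigl(\phi(u,\theta),\phi(u',\theta)\bigr)
 a(u,\theta)b(u',\theta)\,d\theta=\frac{\kappa(u,\omega,r)}{\sin r},
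\]
where we used $\phi(u',\theta)=\phi(u,\theta)\cos r+\psi\sin r$.

If $n=1$ and $\phi(u,\theta)=0$, the only zeros of $\phi(\cdot,\theta)$ are
$\pm u$. Thus (2) holds with
$\kappa_\pm(u)=\int\delta(\phi)\,a(u,\theta)b(\pm u,\theta)|\nabla_u\phi|^{-1}d\theta$.

By (1) and (2), $\|R_a^*f\|_0^2=\ip{R_aR_a^*f}f\leq C\|f\|_{-m}^2$. Duality gives
(3) for $s=0$. By \eqref{eq:parts}, a derivative of order $k$ of $R_ag$ is a sum
of terms $R_{a'}V^\beta g$ with $|\beta|\leq k$, where the weights $a'$ depend
continuously on $(\phi,a)$. This proves (3) for integer $s$, and interpolation
gives the remaining values.
\end{proof}

The Funk transform does not distinguish antipodal points, but it is injective on
functions supported in an open hemisphere. This property is stable.

\begin{lemma}[Lower bound on a hemisphere]\label{lem:lower}
Let $\chi=\chi(\theta)$ be smooth, with compact support in an open hemisphere.
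There is a constant $C$ such that, for all $\phi$ near $\phi_0$ and all smooth
$g$,
\[
 \|\chi g\|_0\leq C\|R_\chi g\|_m .
\]
\end{lemma}

\begin{proof}
Take $\zeta$ supported in the same hemisphere and equal to one near the support
of $\chi$. Put
\[
 \tilde\phi(u,\theta)=\phi_0(u,\theta)+\zeta(\theta)(\phi-\phi_0)(u,\theta)
 -\zeta(-\theta)(\phi-\phi_0)(u,-\theta),
\]
and let $\tilde R$ be the corresponding transform with weight one. Then
$\tilde R(\chi g)=R_\chi g$. Since $\tilde\phi$ is odd in $\theta$,
Lemma~\ref{lem:product} applies to it with the two variables exchanged. It shows
that $\tilde R^*:H^m\to H^{2m}$ is uniformly bounded, and that
$\tilde R^*\tilde R\to F^2$ in the norm of operators from $L^2$ to $H^{2m}$ as
$\phi\to\phi_0$.

The even part of $\chi g$ has norm $\|\chi g\|_0/\sqrt2$. So \eqref{eq:funk}
gives $\|\chi g\|_0\leq C_1\|F^2(\chi g)\|_{2m}$. For $\phi$ near $\phi_0$ it
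follows that
\[
 \|\chi g\|_0\leq2C_1\|\tilde R^*\tilde R(\chi g)\|_{2m}
 \leq C\|R_\chi g\|_m .\qedhere
\]
\end{proof}

\section{Stability of invertibility}\label{sec:inversion}

We can now prove the linear result on which the main theorem rests. Let
$\mathcal L$ be the linear span of the identity, of $\Lambda^{-1}$ and of the
operators $\Lambda^{-1}V_k$. Its elements are bounded on $L^2$, and it is closed
under adjoints and under commutators with the $V_k$. Fix
$E_1,\dots,E_l\in\mathcal L$. For $w=(\phi,a_1,\dots,a_l)$ set
\begin{equation}\label{eq:A}
 \cA_w:=\sum_{j=1}^lE_j\Lambda^mR_{a_j}.
\end{equation}
By Lemma~\ref{lem:product}, this operator is bounded on $L^2$.

\begin{proposition}[Two-sided tame inverse]\label{prop:inverse}
Let $w_0=(\phi_0,a_1^0,\dots,a_l^0)$, and suppose that $\cA_{w_0}$ is invertible
on $L^2$. Then, for all $w$ near $w_0$ with $\phi$ odd in $u$, the operator
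$\cA_w$ is a bijection of $C^\infty(S)$, and $(w,f)\mapsto\cA_w^{-1}f$ is tame.
\end{proposition}

\begin{proof}
We begin with a right inverse. By Lemma~\ref{lem:product},
\[
 P:=\cA_w\cA_w^*=\sum_{i,j}E_i\Lambda^mT_{\kappa_{ij}}\Lambda^mE_j^*
\]
depends continuously on $w$ in the operator norm of $L^2$. It is invertible at
$w_0$, so $\|P^{-1}\|\leq C$ near $w_0$.

Write $\ad^\alpha$ for an iterated commutator with $|\alpha|$ of the fields
$V_k$. By \eqref{eq:commutator}, $\ad^\alpha P$ is a sum of terms
$E\Lambda^mT_{V^\beta\kappa_{ij}}\Lambda^mE'$ with fixed $E,E'\in\mathcal L$ and
$|\beta|\leq|\alpha|$. We apply Lemma~\ref{lem:product}(1) with the single value
$s=-m$. Since $\kappa_{ij}$ is tame in $w$ and $\|w\|_{C^0}$ is bounded below,
\[
 \|\ad^\alpha P\|\leq C_\alpha\|w\|_{C^{|\alpha|+\nu}},
\]
with $\nu$ independent of $\alpha$. Shrink the neighborhood so that
$\|w\|_{C^\nu}$ is bounded on it.

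As all these commutators are bounded, the conjugate of $P$ by a rotation is a
smooth function of the rotation in operator norm. The same is then true for
$P^{-1}$, which therefore preserves $C^\infty(S)$. Moreover, $\ad^\alpha P^{-1}$
is a linear combination of products
\[
 P^{-1}(\ad^{\alpha_1}P)P^{-1}\cdots(\ad^{\alpha_i}P)P^{-1},
 \qquad|\alpha_1|+\dots+|\alpha_i|=|\alpha| .
\]
Interpolation between $C^\nu$ and $C^{|\alpha|+\nu}$ gives
$\|\ad^\alpha P^{-1}\|\leq C_\alpha\|w\|_{C^{|\alpha|+\nu}}$. By the Leibniz rule
and one more interpolation,
\[
 \|P^{-1}f\|_k\leq C_k\sum_{j=0}^k\|w\|_{C^{j+\nu}}\|f\|_{k-j}
 \leq C_k'\bigl(\|f\|_k+\|w\|_{C^{k+\nu}}\|f\|_0\bigr).
\]
The map $(w,f)\mapsto P^{-1}f$ is continuous into $L^2$ and, along convergent
sequences, bounded in every $H^k$. Hence it is continuous into $C^\infty(S)$, and
so it is tame. It follows that $\cA_w^*P^{-1}$ is a tame right inverse of
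$\cA_w$.

It remains to prove injectivity. The orthogonal projection of $L^2$ onto the
kernel of $\cA_w$ is
\[
 \Pi=\mathrm{Id}-\cA_w^*P^{-1}\cA_w .
\]
Fix a finite smooth partition of unity $(\chi_i)$ on $S$, each member supported
in an open hemisphere, and put $G_i=\Lambda^mR_{\chi_i}$. Then
\[
 G_i\Pi G_i^*=G_iG_i^*-(G_i\cA_w^*)\,P^{-1}\,(\cA_wG_i^*).
\]
The operators $G_iG_i^*$, $G_i\cA_w^*$ and $\cA_wG_i^*$ are built from products
$R_aR_b^*$. By Lemma~\ref{lem:product}(2), the right-hand side is continuous in
$w$ in operator norm. It vanishes at $w_0$, where $\Pi=0$. Therefore
\[
 \|G_i\Pi\|^2=\|G_i\Pi G_i^*\|\longrightarrow0\qquad\text{as }w\to w_0 .
\]
Let $g$ be smooth with $\cA_wg=0$, so that $g=\Pi g$. Lemma~\ref{lem:lower} gives
\[
 \|g\|_0\leq\sum_i\|\chi_ig\|_0\leq C\sum_i\|G_i\Pi\|\,\|g\|_0 .
\]
For $w$ near $w_0$ this forces $g=0$.
\end{proof}

\section{The cut and the gain as coordinates}\label{sec:main}

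We return to convex bodies and to the maps
\[
 \Phi_0(K)=(q_K,h_K^2),\qquad
 \Phi_1(K)=(t_K-\sigma\mu_K,B_K),\qquad
 \Phi_2(K)=(s_K,M_K).
\]

\begin{theorem}[Local prescription and uniqueness]\label{thm:main}
Let $d\geq2$, and let $K_0\subset\R^d$ be an origin-symmetric convex body with
$C^\infty$ boundary of positive Gauss curvature. For each $\gamma\in\{0,1,2\}$
there are a $C^\infty$ neighborhood $\mathcal U$ of $K_0$, consisting of regular
bodies, and a neighborhood $\mathcal V$ of $\Phi_\gamma(K_0)$ in $\Co\times\Ce$
such that
\[
 \Phi_\gamma:\mathcal U\longrightarrow\mathcal V
\]
is a bijection. Both $\Phi_\gamma$ and its inverse are smooth tame.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:nm} and Proposition~\ref{prop:variation}, it is enough to
show that $D\Phi_\gamma(\rho)$ is bijective, with tame inverse, for $\rho$ near
$\rho_0$. We may use $g=\rho^{d-1}\dot\rho/|K|$ as the unknown. The function
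$\phi$ of \eqref{eq:phi} is odd in $u$, is tame in $\rho$, and equals $\phi_0$ at
$\rho_0$. Below, $V_k$ and $\nabla$ act on the variable $u$.

We first invert the pair $(\cH,\cC)$. Linear functions are annihilated by
$\Delta+n$, so $\rho\,(\Delta+n)\phi=-(\Delta+n)t$. Differentiating twice under
the integral gives
\begin{equation}\label{eq:dupin}
 \Delta\cH g=2\sum_kV_kR_{V_k\phi}\,g,\qquad
 (\Delta+n)\cC g=2R_{\rho|\nabla\phi|^2}\,g-\bigl((\Delta+n)t\bigr)\cH g .
\end{equation}
Consider the operator
\[
 \cA:=\Lambda^mR_{\rho|\nabla\phi|^2}+\sum_k\Lambda^{-1}V_k\Lambda^mR_{V_k\phi},
\]
which has the form \eqref{eq:A}. At $\rho_0$ we have $|\nabla\phi_0|=1$ on
$\{\phi_0=0\}$ and $\Delta\sgn(\phi_0)=2\delta'(\phi_0)$. Hence
\[
 \cA g=\Lambda^mF(\rho_0g)+\Lambda^{m-1}F_1g\qquad\text{at }\rho=\rho_0 .
\]
Multiplication by $\rho_0$ preserves parity, so this operator is invertible on
$L^2$ by \eqref{eq:funk}. By Proposition~\ref{prop:inverse}, $\cA$ has a tame
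inverse for $\rho$ near $\rho_0$. On the other hand, \eqref{eq:dupin} says that
$2\cA g=\Theta(\cH g,\cC g)$, where
\[
 \Theta(f_1,f_2):=\Lambda^{m-1}\Delta f_1
 +\Lambda^m\bigl[(\Delta+n)f_2+\bigl((\Delta+n)t\bigr)f_1\bigr].
\]
For $f_1$ odd and $f_2$ even, the first term is odd and the second is even. Since
$\Delta$ is invertible on $\Co$ and $\Delta+n$ is invertible on $\Ce$, the map
$\Theta$ is a bijection from $\Co\times\Ce$ onto $C^\infty(S)$. Thus $(\cH,\cC)$
is bijective, with the tame inverse $\frac12\cA^{-1}\Theta$.

Now let $\gamma=0,1$. We write \eqref{eq:derivative} as
\[
 D\Phi_\gamma(\rho)\dot\rho=Qg+\sum_{i=0}^d\lambda_i(g)\,v_i,\qquad
 Qg:=\Bigl(\frac{L\,\cH g-L'\,\cC g}{e'},\ 2L\,\cC g\Bigr).
\]
Here $\lambda_0(g)=\bar g$, $\lambda_i(g)=\int\theta_i\rho g\,d\theta$ for
$i\geq1$, and the pairs $v_i\in\Co\times\Ce$ are tame in $\rho$. Along $s=t(u)$
the functions $L$ and $e'$ are even and nowhere zero, and $L'$ is odd. Hence $Q$
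is bijective with tame inverse. The equation $D\Phi_\gamma(\rho)\dot\rho=y$ is
equivalent to
\begin{equation}\label{eq:finite}
 g=Q^{-1}y-\sum_jc_jQ^{-1}v_j,\qquad
 \sum_j\bigl(\delta_{ij}+\lambda_i(Q^{-1}v_j)\bigr)c_j=\lambda_i(Q^{-1}y).
\end{equation}
The matrix of this finite system is continuous in $\rho$, and it is invertible
exactly when $D\Phi_\gamma(\rho)$ is injective. So we only have to check
injectivity at $\rho_0$. Then \eqref{eq:finite} gives a tame inverse nearby.

At $\rho_0$ we have $t=\mu_K=L'=0$, and $e'=-1/\sigma$ if $\gamma=1$. The terms
containing $\dot\mu$ cancel, and
\begin{equation}\label{eq:base}
 D\Phi_\gamma(\rho_0)\dot\rho=\Bigl(\frac L{e'}\,\cH g,\ 2L(\cC g-L\bar g)\Bigr).
\end{equation}
Put $g_0=\rho_0^d/((d+1)|K_0|)$. Polar coordinates give $\cC g_0=L$ and
$\bar g_0=d/(d+1)$, while $\cH g_0=0$ because $g_0$ is even. If \eqref{eq:base}
vanishes, then $g-\bar g\,g_0$ is annihilated by both $\cH$ and $\cC$. Hence
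$g=\bar g\,g_0$. Integration gives $\bar g=\bar g\,d/(d+1)$, so $g=0$.

Finally, let $\gamma=2$. By \eqref{eq:derivative-mode}, it suffices to invert
\[
 \cA_2g:=\Lambda^mR_{1/\rho}\,g+\Lambda^{m-1}\int_S\delta'(\phi)\frac g{\rho^2}\,d\theta,
\]
in which the first term is even and the second is odd. Choose a cutoff $\zeta$
equal to one near $\{\phi_0=0\}$ and supported in $\{|\phi_0|<1/2\}$, and put
$b_k=\zeta V_k\phi/(\rho^2|\nabla\phi|^2)$. Then
$\rho^{-2}\delta'(\phi)=\sum_kb_kV_k\delta(\phi)$, so
\[
 \int_S\delta'(\phi)\frac g{\rho^2}\,d\theta
 =\sum_k\bigl(V_kR_{b_k}g-R_{V_kb_k}g\bigr).
\]
Thus $\cA_2$ also has the form \eqref{eq:A}. At $\rho_0$ it is
$g\mapsto\Lambda^mF(g/\rho_0)+\Lambda^{m-1}F_1(g/\rho_0^2)$, which is invertible
on $L^2$ by \eqref{eq:funk}. Proposition~\ref{prop:inverse} completes the proof.
\end{proof}

We may now keep the even coordinate fixed and vary the odd one.

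\begin{corollary}[Deformations with a fixed profile]\label{cor:deform}
Let $K_0$ be as in Theorem~\ref{thm:main}, and let $\Gamma$ be one of $B$, $h$,
$M$. The bodies $K$ in a $C^\infty$ neighborhood of $K_0$ with
$\Gamma_K=\Gamma_{K_0}$ are parametrized, smoothly and bijectively, by a
neighborhood of zero in $\Co$. Those whose parameter lies outside a certain
$d$-dimensional subspace have no center of symmetry. For every $f\in\Co$ there
is a smooth curve of regular bodies $K_\varepsilon$, defined for small
$|\varepsilon|$, such that
\[
 \rho_\varepsilon=\rho_0+\varepsilon f+O(\varepsilon^2),\qquad
 \Gamma_{K_\varepsilon}=\Gamma_{K_0}.
\]
\end{corollary}

\begin{proof}
The parameter is the odd component of $\Phi_\gamma$. If $K$ is symmetric about a
point $v$, then its mean, median, cut and mode all equal $\ip vu$. The parameter
is then $\ip vu$, or $(1-\sigma(u))\ip vu$ when $\gamma=1$. If $f$ is odd, the
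even component of $D\Phi_\gamma(\rho_0)f$ vanishes, by \eqref{eq:base} and
\eqref{eq:derivative-mode}. We can therefore take
$\rho_\varepsilon=\Phi_\gamma^{-1}\bigl(\Phi_\gamma(\rho_0)
+\varepsilon D\Phi_\gamma(\rho_0)f\bigr)$.
\end{proof}

For the ball, Proposition~\ref{prop:directions} turns the theorem into the
following description.

\begin{corollary}[All solutions near the ball]\label{cor:ball}
Let $d\geq2$, let $K_0$ be the unit ball, and consider one of the properties:
\begin{enumerate}
\item[$(0)$] at density $1/2$, $K$ floats in equilibrium in every direction;
\item[$(1)$] every direction is the normal of a globally optimal partition for
the uniform law on $K$;
\item[$(2)$] the maximal sections of $K$ have the same volume in all directions.
\end{enumerate}
The bodies in the neighborhood $\mathcal U$ of Theorem~\ref{thm:main} with
property $(\gamma)$ are exactly the bodies $\Phi_\gamma^{-1}(\tau,c)$, where
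$(\tau,c)\in\mathcal V$ and $c$ is constant. Every sufficiently small
$\tau\in\Co$ occurs. If $\tau$ is not linear, the body is not centrally
symmetric.
\end{corollary}

In case $(0)$ the water planes are $\{\ip xu=\tau(u)\}$. This is the freedom
predicted in \cite{wegner}.

\section{Examples and a rigidity statement}\label{sec:examples}

Since the odd datum is arbitrary, we can control the symmetries of the body. In
both examples $K_0$ is the unit ball, so $\sigma$ is constant. We take
$\mathcal U$ invariant under $O(d)$ and write $\Phi_\gamma(K_0)=(0,c_\gamma)$.

\begin{example}[Solutions without symmetry]
Let $e_1,\dots,e_d$ be an orthonormal basis, and for small $\varepsilon\neq0$
put
\[
 \tau(u)=\varepsilon\sum_{i=1}^dP_{2i+1}(\ip u{e_i}),\qquad
 K=\Phi_\gamma^{-1}(\tau,c_\gamma).
\]
Suppose that $K=OK+v$ with $O\in O(d)$. Then
$\tau(u)=\tau(O^{\mathsf T}u)+c\ip vu$, where $c=1$ or $c=1-\sigma\neq0$.
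Comparing spherical harmonics of equal degree, we find that $v=0$ and that $O$
preserves each summand of $\tau$. For $d\geq3$ the function
$P_{2i+1}(\ip u{e_i})$ attains its maximum only at $e_i$, so $O$ is the identity.
For $d=2$ the two functions are $\cos3\vartheta$ and $\sin5\vartheta$, which
have no nontrivial common symmetry. Hence each of the three properties in
Corollary~\ref{cor:ball} holds for some regular body with trivial isometry
group, in every dimension $d\geq2$.
\end{example}

\begin{example}[Principal axes without ellipticity]
Let $v_0,\dots,v_d\in S$ be the vertices of a regular simplex, and for small
$\varepsilon\neq0$ put
\[
 \tau(u)=\varepsilon\sum_{i=0}^d\ip u{v_i}^3,\qquad K=\Phi_1^{-1}(\tau,c_1).
\]
By uniqueness, $K$ is invariant under the symmetry group of the simplex. This
group acts irreducibly, so $K$ is centered and its covariance is $\lambda$ times
the identity for some $\lambda>0$. The only invariant linear function is zero,
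while $\tau(v_0)=\varepsilon(1-d^{-2})\neq0$. Thus $K$ has no center of
symmetry. For every invertible matrix $T$,
\[
 B_{TK}(u)=c_1|T^{\mathsf T}u|^2=\frac{c_1}\lambda\Var\ip{TX}u .
\]
By Proposition~\ref{prop:directions}, the optimal directions of \emph{every}
such linear image of $K$ are exactly its leading principal axes. This property of
elliptical laws \cite{flury,np-continuous} therefore does not characterize
ellipsoids among convex bodies.
\end{example}

The asymmetry in these examples is unavoidable. Following
\cite{np-continuous}, call $K$ \emph{weakly symmetric} if the mean of every
projection is also its median. The next statement needs no smoothness and no
closeness to the ball. Its first case uses the classical argument of
\cite{schneider,falconer}.

\begin{proposition}[Rigidity]
Let $K\subset\R^d$, $d\geq2$, be a convex body with $B_K$ constant. If $K$ is
weakly symmetric, or if it floats in equilibrium in every direction at density
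$1/2$, then $K$ is a ball.
\end{proposition}

\begin{proof}
Place the centroid at the origin, and let $\cH_0$ and $\cC_0$ be the operators
with kernels $\sgn\phi_0$ and $|\phi_0|$. We have $\Delta\cH_0=2F_1$ and
$(\Delta+n)\cC_0=2F$. By \eqref{eq:funk}, their multipliers are nonzero in odd
and in even degrees, respectively.

If $K$ is weakly symmetric, then $L'(u,0)=0$ for all $u$, and
Proposition~\ref{prop:cut} gives $B_K(u)=L(u,0)^2$. In polar coordinates,
$\cH_0\rho^d=0$ and $\cC_0\rho^{d+1}$ is constant. The first relation shows that
$\rho$ is even, and the second then shows that it is constant.

Suppose instead that $h_K$ is constant. The odd continuous function $L'(u,0)$
has a zero, and at this zero $B_K=L(u,0)^2=h_K^2$. So $B_K=h_K^2$ everywhere.
Comparing with the gain of the threshold $0$, we obtain for every $u$
\[
 h_K^2=B_K\geq\frac{L(u,0)^2}{1-L'(u,0)^2}\geq\frac{h_K^2}{1-L'(u,0)^2}.
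\]
Hence $L'(u,0)=0$, and $K$ is weakly symmetric.
\end{proof}

In particular, the families $(0)$ and $(1)$ of Corollary~\ref{cor:ball} have only
balls in common.

\section{Conclusion}\label{sec:conclusion}

Near a smooth, positively curved, origin-symmetric body, the gain of the best
two-regime representation leaves one odd function undetermined. The cut,
corrected by the mean, supplies this function and can be chosen freely. The
median and the mode play the same role for the mean absolute deviation and the
maximal section. At the ball this describes all nearby smooth bodies with no
preferred two-means direction, and all nearby smooth solutions of Klee's problem
and of Ulam's problem at density $1/2$.

The main theorem is local. We have not estimated the size of the neighborhoods,
and we do not know whether the data determine a convex body globally. The
argument gives smooth families and does not prove that the expansions of
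\cite{wegner} converge. It also does not apply to other floating densities,
because Lemma~\ref{lem:product} needs opposite directions to give the same
cutting hyperplane.

\end{document}
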